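\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amssymb,amsmath,colonequals,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\abs}[1]{\left|#1\right|}
\newcommand{\vnorm}[1]{\|#1\|}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Sym}{\operatorname{Sym}}
\newcommand{\QMC}{\mathrm{QMC}}
\newcommand{\CP}{\mathrm{CP}}
\newcommand{\Stab}{\mathrm{Stab}}
\newcommand{\embolden}[1]{\textbf{#1}}

\begin{document}

\title{Sharp Hardness for Quantum MAX-$d$-CUT with Large Degree and Unbounded Local Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}
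\keywords{noise stability, Quantum MAX-CUT, Unique Games Conjecture, Schur--Weyl duality}

\begin{abstract}
We study Quantum MAX-$d$-CUT, optimized over all entangled states, when the local dimension $d$ is part of the input and the weighted graph has $n$ vertices and effective degree at least $n^{\beta}$, for a fixed $4/5<\beta<1$. We give a polynomial time algorithm that approximates the optimal value within a factor of $2\sqrt2-2-\epsilon\approx.828$. This constant is optimal, assuming the Unique Games Conjecture and that NP has no quasi-polynomial time algorithms. The Unique Games Conjecture alone gives NP-hardness within $\sqrt2-1/2+\epsilon\approx.914$. In contrast, the threshold for product states of qubits is $.956\ldots$. The proof shows that, for large $d$, the optimum on these graphs is nearly attained by a product state twisted by the sign character of the symmetric group. Hardness then follows from an asymptotically sharp noise stability inequality for sphere-valued functions with positive correlation.
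\end{abstract}
\maketitle

\section{Introduction}

The noise stability of a sphere-valued function $f$ is the expected value of $\langle f(X),f(Y)\rangle$, where $X,Y$ are standard Gaussian vectors with correlation $\rho$. For functions with values in $\{-1,1\}$, Borell's inequality identifies the extremal functions. It is the reason that the $.878$ approximation for MAX-CUT \cite{GW} is optimal under the Unique Games Conjecture \cite{KKMO}.

Hwang, Neeman, Parekh, Thompson and Wright \cite{HNPTW} conjectured that $x/\vnorm{x}$ is extremal among sphere-valued functions. They showed that this conjecture makes the $.956$ approximation of \cite{BOV} optimal for the product state of Quantum MAX-CUT. Heilman treated $S^2$-valued functions with $\abs{\rho}<.104$ in \cite{Hei23}. He later reached $\abs{\rho}\leq.5843$, which suffices for the sharp constant \cite{Hei26}.

These reductions use graphs on which entanglement is of no help, so they cannot give a constant below the product state threshold. For the entangled problem on qubits, the known algorithms achieve about $.614$ \cite{BBKL}. Less is known when qubits are replaced by $d$-dimensional systems. The resulting problem is called Quantum MAX-$d$-CUT, and \cite{CJKKW} gives product state algorithms for it. Heilman \cite[Section 1.4]{Hei26} asks for a sharp hardness result in this setting, and notes that it is unclear which inequality and which correlation one should use.

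We prove a sharp hardness result for the entangled problem, on graphs of large degree, when $d$ is part of the input. The hardest instances have large $d$, and product states are far from optimal on them. The relevant correlation is positive, namely $\sqrt2-1$, whereas the reductions for qubits use negative correlations.

\subsection{Quantum MAX-$d$-CUT}

Let $n,d\geq2$. Let $w=(w_{ij})_{i,j=1}^n$ be a symmetric matrix with nonnegative entries, zero diagonal, and $\sum_{i,j}w_{ij}=1$. Let $S_{ij}$ be the operator that exchanges the $i$th and $j$th factors of a tensor power. We refer to these factors as sites. The \textbf{Quantum MAX-$d$-CUT} problem is to compute
$$\QMC_d(w)\colonequals\max_{\psi\in(\C^d)^{\otimes n}\colon\vnorm{\psi}=1}\Big\langle\psi,\sum_{i,j=1}^nw_{ij}\frac{I-S_{ij}}{2}\,\psi\Big\rangle.$$
The case $d=2$ is Quantum MAX-CUT. Every product state has value at most $1/2$. The maximally mixed state shows that
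\begin{equation}\label{trivial}
\QMC_d(w)\geq\frac12\Big(1-\frac1d\Big)\geq\frac14.
\end{equation}
To approximate the problem within a factor of $\alpha$ is to output a number between $\alpha\,\QMC_d(w)$ and $\QMC_d(w)$, given $d$ and rational $w$.

\subsection{Some Notation}

We write $\vnorm{\cdot}$ for the Euclidean norm of a vector and for the operator norm of a matrix. Let $w_i$ be the $i$th row of $w$, and denote
$$\theta(w)\colonequals\sum_{i=1}^n\vnorm{w_i}.$$
We call $\theta(w)^{-2}$ the \textbf{effective degree} of $w$. By the Cauchy--Schwarz inequality it is at most $n$, and for an unweighted graph it is at least the average degree.

Let $\mathcal A_k$ be the set of positive semidefinite $k\times k$ complex matrices with trace at most $1$.

\begin{definition}[\embolden{Conjugate Product Value}]
Define
$$\CP_d(w)\colonequals\sup\Big\{\sum_{i,j=1}^nw_{ij}\tr(A_iA_j)\ \colon\ k\geq1,\ A_1,\ldots,A_n\in\mathcal A_k,\ \Big\|\sum_{i=1}^nA_i\Big\|\leq d\Big\}.$$
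\end{definition}

Suppose each $A_i$ is the projection onto a line. Then we are asked to give nearby lines to adjacent vertices, while no direction receives total mass greater than $d$.

\subsection{Our Result}

\begin{theorem}[\embolden{Main}]\label{main}
Fix $4/5<\beta<1$ and $\epsilon>0$. Consider Quantum MAX-$d$-CUT on weighted graphs with $n$ vertices and effective degree at least $n^\beta$, where $d\geq2$ is part of the input.
\begin{itemize}
\item[(i)] A deterministic polynomial time algorithm approximates this problem within a factor of $2\sqrt2-2-\epsilon$.
\item[(ii)] Assume the Unique Games Conjecture, and assume that $\mathrm{NP}\not\subseteq\mathrm{DTIME}(2^{(\log n)^{O(1)}})$. Then no deterministic polynomial time algorithm approximates this problem within a factor of $2\sqrt2-2+\epsilon$.
\end{itemize}
\end{theorem}

The constant $2\sqrt2-2=.8284\ldots$ is smaller than $.836$, a factor that can be achieved for classical MAX-$d$-CUT for every $d$ \cite{FJ,KPW}. The reduction in (ii) takes quasi-polynomial time. A polynomial time reduction gives a weaker constant.

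\begin{theorem}[\embolden{NP-Hardness}]\label{nphard}
Assume the Unique Games Conjecture. Then, for any $\epsilon>0$, the problem in Theorem \ref{main} is NP-hard to approximate within a factor of $\sqrt2-1/2+\epsilon$.
\end{theorem}

Both theorems rest on the following unconditional description of the entangled optimum.

\begin{theorem}[\embolden{Conjugate Product Approximation}]\label{mean}
There is an absolute constant $C$ such that, for all $n,d\geq2$ and all $w$, with $\eta\colonequals(n^{2/5}\theta(w))^{2/3}$,
$$\CP_d(w)-\frac1d-C\eta\ \leq\ 2\,\QMC_d(w)-1\ \leq\ \CP_d(w)+C\eta.$$
\end{theorem}

Brand\~ao and Harrow \cite{BH} showed that product states are nearly optimal when the degree is much larger than $d^2\log d$. The error in Theorem \ref{mean} does not grow with $d$. It therefore also covers instances with $\QMC_d(w)$ close to $1$, where product states lose a factor of $2$. The theorem can be viewed as a rigorous finite form of the large-$N$ mean field approximation for $SU(N)$ antiferromagnets \cite{AM}.

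The constraint on $\sum_iA_i$ leads to a noise stability problem, in which the usual mean zero condition is replaced by a bound on the second moments.

\begin{theorem}[\embolden{Sphere Valued Noise Stability}]\label{gauss}
Let $0\leq\rho\leq1$ and $0<\delta\leq1$. Let $X,Y\in\R^N$ be $\rho$-correlated standard Gaussians. If $F\colon\R^N\to\mathcal A_k$ is measurable and $\vnorm{\E F(X)}\leq\delta$, then
$$\E\tr(F(X)F(Y))\leq\rho^2+3\delta^{1/3}.$$
In particular, if $f\colon\R^N\to S^{k-1}$ is measurable and $\vnorm{\E f(X)f(X)^T}\leq\delta$, then
$$\E\langle f(X),f(Y)\rangle^2\leq\rho^2+3\delta^{1/3}.$$
\end{theorem}

The function $f(x)=x/\vnorm{x}$ on $\R^k$ has $\delta=1/k$, and $\E\langle f(X),f(Y)\rangle^2\to\rho^2$ as $k\to\infty$. So the term $\rho^2$ is sharp. A discrete version of Theorem \ref{gauss} will show that it is hard to distinguish $\CP_d(w)\approx\rho$ from $\CP_d(w)\approx\rho^2$, and a semidefinite program will show that the gap cannot be made wider. The constant in Theorem \ref{main} is then
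\begin{equation}\label{const}
\min_{0\leq\rho\leq1}\frac{1+\rho^2}{1+\rho}=2\sqrt2-2,\qquad\mbox{attained at }\rho=\sqrt2-1.
\end{equation}

\begin{remark}
In our hard instances $d$ grows with $n$, so we obtain no new hardness for a fixed $d$. The hardness results of course remain true without the degree restriction, but the analysis of the algorithm needs it. The algorithm estimates the optimal value; we do not discuss the preparation of a state.
\end{remark}

\section{Preliminaries: Young Diagrams}

For a partition $\lambda=(\lambda_1\geq\lambda_2\geq\cdots)$ of $n$, let $V_\lambda$ be the corresponding irreducible representation of the symmetric group. The content of the box in row $a$ and column $b$ is $b-a$. Let $c(\lambda)$ be the sum of the contents of all boxes of $\lambda$. We use the following standard facts \cite{FH,OV}.

\begin{itemize}
\item[(R1)] We have $(\C^k)^{\otimes n}=\bigoplus_\lambda U_\lambda\otimes V_\lambda$, where $\lambda$ has at most $k$ rows and $U_\lambda$ is the irreducible representation of $GL(k)$ with highest weight $\lambda$. If $E$ is a rank one orthogonal projection and $E_i$ denotes $E$ acting at site $i$, then $\sum_iE_i\preceq\lambda_1I$ on $U_\lambda\otimes V_\lambda$.
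\item[(R2)] Tensoring $V_\lambda$ with the sign character exchanges the rows and columns of $\lambda$.
\item[(R3)] The sum of all transpositions acts on $V_\lambda$ as the scalar $c(\lambda)$. Induction from $n$ points to $n+1$ points adds a box to $\lambda$, and restriction to $n-1$ points removes a box.
\item[(R4)] If $J$ is nonempty and $i\notin J$, then every eigenvalue of $\sum_{j\in J}(i\,j)$ on $V_\lambda$ is the content of a box of $\lambda$.
\end{itemize}

Denote $H\colonequals\sum_{i,j}w_{ij}\,(i\,j)$. On a tensor power, $H$ acts as $\sum_{i,j}w_{ij}S_{ij}$.

\begin{lemma}[\embolden{Conjugation}]\label{conj}
The number $2\,\QMC_d(w)-1$ is the largest eigenvalue of $H$ on the direct sum of all $V_\lambda$ with $\lambda_1\leq d$.
\end{lemma}
\begin{proof}
By (R1), it is the largest eigenvalue of $-H$ on the representations with at most $d$ rows. Now apply (R2).
\end{proof}

\section{Eigenvalue Bounds}

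The diagrams in Lemma \ref{conj} can have as many as $n$ rows. Our first step is to show that only a few long rows contribute to the energy.

\begin{lemma}[\embolden{Removing Short Rows}]\label{short}
Let $\psi\in(\C^n)^{\otimes n}$ be a unit highest weight vector of weight $\lambda$. Let $1\leq s<n$, let $P$ be the projection onto the span $K$ of the first $s$ basis vectors, and let $b\colonequals\lambda_{s+1}$. Then
$$\langle\psi,H\psi\rangle\leq\sum_{i,j}w_{ij}\langle\psi,S_{ij}P_iP_j\psi\rangle+\Big(\sqrt b+2\sqrt{1+2b+s}\Big)\theta(w).$$
\end{lemma}
\begin{proof}
Let $Q\colonequals I-P$, let $\nu\colonequals(\lambda_{s+1},\lambda_{s+2},\ldots)$, and let $\ell$ be the number of boxes of $\nu$. For a set $T$ of $\ell$ sites, let $\mathcal H_T$ be the $V_\nu$-isotypic part of $(K^\perp)^{\otimes T}\otimes K^{\otimes T^c}$ under $\Sym(T)$. The vector $\psi$ is a highest weight vector of weight $\nu$ for $GL(K^\perp)$, and this group commutes with each $Q_i$. So $\psi\in\bigoplus_T\mathcal H_T$ by (R1). Since $w$ is symmetric,
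\begin{equation}\label{split}
H=\sum_{i,j}w_{ij}S_{ij}\big(P_iP_j+Q_iQ_j+2P_iQ_j\big).
\end{equation}
Fix $i$. Below, the indices $j,k$ range over sites other than $i$.

We begin with the second term of \eqref{split}. For any set $J$ with $i\notin J$, applying (R4) on each $\mathcal H_T$ gives $\sum_{j\in J}\langle\psi,S_{ij}Q_iQ_j\psi\rangle\leq\min(\abs{J},b)$. Take $J=\{j\colon w_{ij}>t\}$ and integrate over $t>0$. The right side becomes the sum of the $b$ largest entries of $w_i$, so
\begin{equation}\label{QQ}
\sum_jw_{ij}\langle\psi,S_{ij}Q_iQ_j\psi\rangle\leq\sqrt b\,\vnorm{w_i}.
\end{equation}

For the third term, write $z_j\colonequals w_{ij}$, $\phi\colonequals P_i\psi$ and $\chi\colonequals\sum_jz_jS_{ij}Q_j\phi$. We claim that
\begin{equation}\label{PQ}
\vnorm{\chi}^2\leq(1+2b+s)\vnorm{z}^2.
\end{equation}
Given this claim, the Lemma follows from \eqref{split}, \eqref{QQ} and $\abs{\langle\psi,\chi\rangle}\leq\vnorm{\chi}$, after summing over $i$.

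Let $\mathcal M$ be the Hilbert space of tuples $\Phi=(\Phi_j)_{j\neq i}$ with $\Phi_j\in\bigoplus_{T\not\ni i,j}\mathcal H_T$. Define two operators on $\mathcal M$ by
$$(\mathcal N\Phi)_k\colonequals\sum_{j\neq k}S_{jk}Q_k\Phi_j,\qquad(\mathcal S\Phi)_j\colonequals S_{ij}\Phi_j.$$
Both are self-adjoint, and $\mathcal S^2=I$. They commute, since $S_{ik}S_{jk}Q_k=S_{jk}Q_kS_{ij}$.

The operator $\mathcal N$ preserves the set $U=T\cup\{j\}$. For a fixed $U$, let $\Sym(U)$ act on $\bigoplus_{j\in U}\mathcal H_{U\setminus\{j\}}$ by permuting both the sites and the index $j$. This representation is induced from a multiple of $V_\nu$. On the $j$th summand, the transpositions that fix $j$ sum to $c(\nu)$, and the others sum to $\mathcal N$. So, by (R3), each eigenvalue of $\mathcal N$ is the content of a box added to $\nu$. In particular,
\begin{equation}\label{Nup}
\mathcal N\preceq bI.
\end{equation}

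Now let $\Phi_j\colonequals z_jP_j\phi$, so that $\vnorm{\Phi}\leq\vnorm{z}$. Since $\phi=P_i\phi$, the vector $S_{ij}Q_j\phi$ is fixed by $P_j$. Using this and $S_{ij}S_{ik}=S_{jk}S_{ij}$, we get for $j\neq k$
$$\langle S_{ij}Q_j\phi,S_{ik}Q_k\phi\rangle=\langle Q_jP_k\phi,S_{ij}S_{ik}Q_kP_j\phi\rangle=\langle P_k\phi,S_{jk}Q_kS_{ij}P_j\phi\rangle.$$
Since $0\preceq I+\mathcal S\preceq2I$ and $\mathcal S$ commutes with $\mathcal N$,
\begin{equation}\label{chi}
\begin{aligned}
\vnorm{\chi}^2\leq\vnorm{z}^2+\langle\Phi,\mathcal N\mathcal S\Phi\rangle
&=\vnorm{z}^2+\langle\Phi,\mathcal N(I+\mathcal S)\Phi\rangle-\langle\Phi,\mathcal N\Phi\rangle\\
&\stackrel{\eqref{Nup}}{\leq}(1+2b)\vnorm{z}^2-\langle\Phi,\mathcal N\Phi\rangle.
\end{aligned}
\end{equation}
It remains to bound the last term. Let $E^{pq}$ be the matrix unit that sends the $q$th basis vector to the $p$th. Then $S_{jk}Q_kP_j=\sum_{p\leq s<q}(E_j^{pq})^*E_k^{pq}$ and $\sum_{p\leq s<q}(E^{pq})^*E^{pq}=sQ$. Therefore
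$$\langle\Phi,\mathcal N\Phi\rangle=\sum_{j\neq k}z_jz_k\langle\phi,S_{jk}Q_kP_j\phi\rangle
=\sum_{p\leq s<q}\Big\|\sum_jz_jE_j^{pq}\phi\Big\|^2-s\sum_jz_j^2\vnorm{Q_j\phi}^2\geq-s\vnorm{z}^2.$$
Substituting this into \eqref{chi} proves \eqref{PQ}.
\end{proof}

In the other direction, we need to know that a well spread product state is mostly supported on diagrams with a short first row. The proof is an operator form of the usual first moment bound for the longest increasing subsequence.

\begin{lemma}[\embolden{First Row of a Product State}]\label{row}
Let $0<\epsilon<1/3$ and $d<n$. Let $R_1,\ldots,R_n$ be density matrices on a common finite-dimensional space with $\vnorm{\sum_iR_i}\leq(1-3\epsilon)d$. Let $R\colonequals R_1\otimes\cdots\otimes R_n$, and let $\Pi$ be the projection onto the isotypic components with $\lambda_1>d$. Then
$$\tr(R\Pi)\leq\exp\Big(-\epsilon^2d+\frac{n}{\epsilon d}\Big).$$
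\end{lemma}
\begin{proof}
Let $k\colonequals\lceil\epsilon d\rceil$ and $Z\colonequals\sum_{\abs{T}=k}\sum_{\pi\in\Sym(T)}\pi$. Then $Z$ is central, and each inner sum is $k!$ times an orthogonal projection. The space $V_\lambda$ contains a nonzero vector fixed by all permutations of some $\lambda_1$ points. Testing $Z$ on this vector shows that $Z$ acts on $V_\lambda$ as a scalar that is at least $k!\binom{\lambda_1}{k}$. Hence
\begin{equation}\label{Z}
Z\succeq((1-\epsilon)d)^k\,\Pi.
\end{equation}
Let $B\colonequals\sum_iR_i$, and let $\Pi_{\rm sym}$ be the projection onto symmetric $k$-tensors. Every term in the expansion of $\tr(\Pi_{\rm sym}B^{\otimes k})$ is nonnegative, and the terms with distinct indices sum to $\tr(RZ)$. Also, $\tr(\Pi_{\rm sym}B^{\otimes k})$ is the coefficient of $t^k$ in $\det(I-tB)^{-1}$, a power series with nonnegative coefficients. Choose $t\colonequals1/((1-2\epsilon)d)$. Using $(1-x)^{-1}\leq e^{x/(1-x)}$ and $\tr B=n$,
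$$\tr(RZ)\leq t^{-k}\det(I-tB)^{-1}\leq t^{-k}\exp\Big(\frac{tn}{1-t\vnorm{B}}\Big)\leq((1-2\epsilon)d)^ke^{n/(\epsilon d)}.$$
Combining this with \eqref{Z} and $(1-2\epsilon)/(1-\epsilon)\leq e^{-\epsilon}$ concludes the proof.
\end{proof}

\section{Conditioning}

Once only $s$ rows remain, we can remove the correlations between sites by measuring a few of them. This idea is from \cite{BRS,BH}. We include a proof, since we need the form of the resulting product state.

\begin{lemma}\label{pin}
Let $\psi\in(\C^k)^{\otimes n}$ be a unit vector, let $P$ be an orthogonal projection of rank $s$ on $\C^k$, and let $0<p_0\leq1$. There is a random set of sites $M$ with $\P(i\in M)=p_0/2$ for all $i$, and a measurement of the sites in $M$, with the following property. If $R_i$ is the state of site $i\notin M$ given $M$ and the outcome, then
$$\Big|\sum_{i,j}w_{ij}\langle\psi,S_{ij}P_iP_j\psi\rangle-\E\sum_{i,j\notin M}w_{ij}\tr(PR_iPR_j)\Big|\leq p_0+\frac{s^2\theta(w)}{\sqrt{p_0}}.$$
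\end{lemma}
\begin{proof}
Let $O^1,\ldots,O^{s^2}$ be a Hilbert--Schmidt orthonormal basis of the Hermitian operators supported on the range of $P$. Then $\vnorm{O^a}\leq1$ and $S_{ij}P_iP_j=\sum_aO_i^aO_j^a$. To measure a site, choose $a$ uniformly at random, measure $O^a$, and record both $a$ and the result.

For a fixed set $M$ with $i\notin M$, let $g_i(M)\colonequals\E\sum_a(\tr O^aR_i)^2\in[0,1]$. For distinct $i,j\notin M$, let $c_{ij}^a(M)$ be the covariance of $O_i^a$ and $O_j^a$ in the conditional state, and let $\Delta_{ij}(M)\colonequals\sum_ac_{ij}^a(M)$.

When we also measure site $j$, each $\tr O^aR_i$ changes by a martingale difference. With probability $s^{-2}$ we use $O^a$ at site $j$. In that case this difference has covariance $c_{ij}^a(M)$ with the result, which lies in $[-1,1]$. So, by two uses of the Cauchy--Schwarz inequality,
\begin{equation}\label{incr}
g_i(M\cup\{j\})-g_i(M)\geq s^{-2}\,\E\sum_ac_{ij}^a(M)^2\geq s^{-4}\,\E\Delta_{ij}(M)^2.
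\end{equation}

Choose $p$ uniformly in $[0,p_0]$, and put each site in $M$ independently with probability $p$. For fixed $p$,
$$\frac{\mathrm d}{\mathrm dp}\E g_i(M\setminus\{i\})=\sum_{j\neq i}\E\big[g_i((M\cup\{j\})\setminus\{i\})-g_i(M\setminus\{i,j\})\big].$$
Averaging over $p$ and using \eqref{incr} gives $\sum_{j\neq i}\E\Delta_{ij}(M\setminus\{i,j\})^2\leq s^4/p_0$. So
$$\E\sum_{i,j\notin M}w_{ij}\abs{\Delta_{ij}(M)}\leq s^2\theta(w)/\sqrt{p_0}.$$
For $i,j\notin M$, the average of $\tr(PR_iPR_j)+\Delta_{ij}(M)$ over the outcomes is $\langle\psi,S_{ij}P_iP_j\psi\rangle$. The remaining pairs have expected total weight at most $p_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{mean}]
We may assume that $\eta$ is smaller than an absolute constant. Since $\theta(w)\geq n^{-1/2}$, we have $\eta\geq n^{-1/15}$, so $n$ is large. Note also that $n^{2/5}\theta(w)=\eta^{3/2}\leq\eta$.

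We first prove the upper bound. By (R1), the highest weight vectors of weight $\lambda$ in $(\C^n)^{\otimes n}$ form a copy of $V_\lambda$. So Lemma \ref{conj} gives such a unit vector $\psi$, with $\lambda_1\leq d$ and $\langle\psi,H\psi\rangle=2\,\QMC_d(w)-1$. Apply Lemma \ref{short} with $s\colonequals\lceil n^{1/5}\rceil$, for which $b\leq n^{4/5}$. Then apply Lemma \ref{pin} with $p_0\colonequals\eta$. Set $A_i\colonequals PR_iP$ for $i\notin M$, and $A_i\colonequals0$ for $i\in M$. We obtain
$$2\,\QMC_d(w)-1\leq\E\sum_{i,j}w_{ij}\tr(A_iA_j)+O(\eta).$$
It remains to check that $\vnorm{\sum_iA_i}\leq d$ for every outcome. Let $E$ be a rank one orthogonal projection. By (R1), $\psi$ lies in the spectral subspace on which $\sum_iE_i\leq d$. The $E_i$ commute, so $\psi$ also lies in the spectral subspace on which $\sum_{i\notin M}E_i\leq d$. Measuring the sites in $M$ preserves this last subspace. Thus $\sum_{i\notin M}\tr(ER_i)\leq d$ for every $E$, as needed.

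We now prove the lower bound. Let $A_1,\ldots,A_n$ be admissible for $\CP_d(w)$. If $d\geq n$, then $\QMC_d(w)=1$ by Lemma \ref{conj}, and we are done. Suppose $d<n^{2/3}$. We have $0\leq\tr(A_iA_j)\leq1$ and $\sum_j\tr(A_iA_j)\leq d$. So the Cauchy--Schwarz inequality gives
\begin{equation}\label{smalld}
\CP_d(w)\leq\sqrt d\,\theta(w)\leq\eta,
\end{equation}
and the lower bound follows from \eqref{trivial}.

Finally, suppose $n^{2/3}\leq d<n$. Let $\epsilon\colonequals2n^{-1/9}\leq2\eta$. Enlarge the space on which the $A_i$ act by $n$ new orthonormal vectors $e_1,\ldots,e_n$, and define
$$R_i\colonequals(1-3\epsilon)A_i+\big(1-(1-3\epsilon)\tr A_i\big)e_ie_i^*.$$
Since $(1-3\epsilon)d\geq1$, Lemma \ref{row} applies, and it gives $\tr(R\Pi)\leq\exp(-3n^{4/9})=O(\eta)$. Since $H$ commutes with $\Pi$ and $\vnorm{H}\leq1$, Lemma \ref{conj} implies that
$$(1-3\epsilon)^2\sum_{i,j}w_{ij}\tr(A_iA_j)=\tr(RH)\leq2\,\QMC_d(w)-1+2\tr(R\Pi).$$
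Taking the supremum over $A_1,\ldots,A_n$ concludes the proof.
\end{proof}

\section{Noise Stability Bounds}\label{secns}

The point of this section is that a function $F$ with $\vnorm{\E F}$ small has a small linear part, unless some coordinate is influential. We use the fourth moment calculation from the noncommutative Khintchine inequality.

\begin{proof}[Proof of Theorem \ref{gauss}]
Let $L(x)=\sum_tx_tB_t$ be the degree one Hermite part of $F$. Let $\Sigma\colonequals\sum_tB_t^2$ and $W\colonequals\tr\Sigma$. Since $F^2\preceq F$, Bessel's inequality applied to $Fz$, for each vector $z$, gives $\Sigma\preceq\E F\preceq\delta I$. Since $F$ takes values in $\mathcal A_k$,
\begin{equation}\label{W4}
W=\E\tr(FL)\leq\E\vnorm{L}\leq(\E\tr L^4)^{1/4}.
\end{equation}
Hermitian matrices satisfy $\tr(ABAB)\leq\tr(A^2B^2)$. Therefore
$$\E\tr L^4=\sum_{t,t'}\big(2\tr(B_t^2B_{t'}^2)+\tr(B_tB_{t'}B_tB_{t'})\big)\leq3\tr\Sigma^2\leq3\delta W.$$
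So $W\leq(3\delta)^{1/3}$. Also $\tr[(\E F)^2]\leq\delta$ and $\E\tr F^2\leq1$. The Hermite expansion then gives $\E\tr(F(X)F(Y))\leq\delta+\rho W+\rho^2\leq\rho^2+3\delta^{1/3}$.
\end{proof}

We now give the discrete version. Let $\Omega$ be a finite set with the uniform measure, and let $\mathcal V$ be a linear space of real mean zero functions on $\Omega$. For $F\colon\Omega^N\to\mathcal A_k$ and $1\leq t\leq N$, let $L_tF$ be the orthogonal projection of $\E[F\,|\,x_t]$ onto $\mathcal V$, taken in the real and imaginary part of each entry. Denote
$$\mathrm{Inf}_t(F)\colonequals\E\tr[(L_tF)^2],\qquad W(F)\colonequals\sum_{t=1}^N\mathrm{Inf}_t(F)\leq1.$$

\begin{lemma}\label{level}
Let $F\colon\Omega^N\to\mathcal A_k$ satisfy $\vnorm{\E F}\leq\delta\leq1$ and $\max_t\mathrm{Inf}_t(F)\leq\tau\leq1/4$.
\begin{itemize}
\item[(a)] If $\E v^4\leq B(\E v^2)^2$ for all $v\in\mathcal V$, then $W(F)\leq(3\delta+B\tau)^{1/3}$.
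\item[(b)] If $\mathcal V$ consists of all mean zero functions, then $W(F)\leq\frac12+O(\tau^{1/4}+N^2\sqrt\delta)$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $L_t\colonequals L_tF(x_t)$, $L\colonequals\sum_tL_t$ and $W\colonequals W(F)$. The $L_t$ are independent Hermitian matrices with mean zero.

For (a), we have $\Sigma\colonequals\sum_t\E L_t^2\preceq\delta I$ as before, and \eqref{W4} still holds. The function $\tr L_t^2$ is a sum of squares of elements of $\mathcal V$. So the triangle inequality in $L^2$ gives $\E(\tr L_t^2)^2\leq B\,\mathrm{Inf}_t(F)^2$. Expanding $L^4$ and using independence,
$$W^4\leq\E\tr L^4\leq\sum_t\E(\tr L_t^2)^2+3\tr\Sigma^2\leq(B\tau+3\delta)W.$$

For (b), let $F_t\colonequals\E[F\,|\,x_t]=L_t+\E F\succeq0$. The matrix $\sum_tF_t$ has the same norm as the block matrix with blocks $F_t^{1/2}F_{t'}^{1/2}$. When $t\neq t'$, we have $\E\vnorm{F_t^{1/2}F_{t'}^{1/2}}^2\leq\E\tr(F_tF_{t'})\leq\delta$. So, with $Z_t\colonequals\min(\vnorm{L_t},1)$,
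\begin{equation}\label{Wmax}
W=\E\tr(FL)\leq\E\Big\|\sum_tF_t\Big\|\leq\E\max_tZ_t+\delta+N^2\sqrt\delta.
\end{equation}
If $\tau^{1/4}\leq y\leq1$, then $\P(Z_t>y)\leq\sqrt\tau$. We use independence, then $1-p\geq e^{-p/(1-p)}$, and then the tangent line bound $1-e^{-x}\leq1-y+y\log y+yx$, to get
$$\P(\max_tZ_t>y)\leq1-y+y\log y+\frac{y}{1-\sqrt\tau}\sum_t\P(Z_t>y).$$
The right side is nonnegative for all $0<y\leq1$, and $\sum_t\E Z_t^2\leq W$. Integrating,
$$\E\max_tZ_t\leq\tau^{1/4}+\frac14+\frac{W}{2(1-\sqrt\tau)}.$$
Substituting this into \eqref{Wmax} proves (b).
\end{proof}

\section{Proof of Main Theorem: Algorithm}

\begin{proof}[Proof of Theorem \ref{main}(i)]
Since $\beta>4/5$, we have $\eta\leq n^{(4/5-\beta)/3}\to0$. By \eqref{trivial}, it suffices to achieve the factor $2\sqrt2-2$ up to an additive error $O(\eta)$. Instances with bounded $n$ can be solved directly, since $\QMC_d(w)=1$ when $d\geq n$.

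Suppose first that $d\geq n^{2/3}$. Consider the semidefinite program
$$\sigma\colonequals\max\Big\{\sum_{i,j}w_{ij}G_{ij}\ \colon\ G\in\R^{n\times n},\ 0\preceq G\preceq dI,\ G_{ii}\leq1\ \ \forall\,1\leq i\leq n\Big\}\in[0,1].$$
If $A_1,\ldots,A_n$ are admissible for $\CP_d(w)$, then $G_{ij}\colonequals\tr(A_iA_j)$ is a Gram matrix with entries in $[0,1]$ and row sums at most $d$. So this $G$ is feasible. Conversely, write a feasible $G$ as $G_{ij}=\langle u_i,u_j\rangle$. Then $\sum_iu_iu_i^T$ has the same nonzero eigenvalues as $G$, so the matrices $A_i\colonequals u_iu_i^T$ are admissible. They satisfy $\tr(A_iA_j)=G_{ij}^2$. By Jensen's inequality,
$$\sigma^2\leq\CP_d(w)\leq\sigma.$$
Theorem \ref{mean} now gives
$$\frac{1+\sigma^2}{2}-O(\eta)\leq\QMC_d(w)\leq\frac{1+\sigma}{2}+O(\eta).$$
We compute $\sigma$ within $1/n$ and output the lower bound. This suffices, by \eqref{const}.

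If $6\leq d<n^{2/3}$, then $\QMC_d(w)\leq1/2+O(\eta)$ by \eqref{smalld} and Theorem \ref{mean}. We output the bound $(1-1/d)/2$ from \eqref{trivial}. This suffices, since $5/6>2\sqrt2-2$.

If $2\leq d\leq5$, apply Lemma \ref{pin} to an optimal state in $(\C^d)^{\otimes n}$, with $P=I$ and $p_0=\eta$, and give arbitrary states to the sites in $M$. We see that some product state has value at least $\QMC_d(w)-O(\eta)$. By multilinearity, we may take its factors $R_i$ to be pure. The matrices $y_i\colonequals\sqrt{d/(d-1)}\,(R_i-I/d)$ are then unit vectors in the Hilbert--Schmidt inner product, with
$$\langle y_i,y_j\rangle\geq-\frac1{d-1},\qquad1-\tr(R_iR_j)=\Big(1-\frac1d\Big)(1-\langle y_i,y_j\rangle).$$
So the Frieze--Jerrum semidefinite relaxation of MAX-$d$-CUT \cite{FJ} has value $\sigma'\geq2\,\QMC_d(w)-O(\eta)$. For these $d$, some $d$-coloring cuts weight at least $.836\,\sigma'$ \cite{GW,KPW}. A coloring is a product state whose value is half the weight that it cuts. We therefore output $.418\,\sigma'$.
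\end{proof}

\section{Proof of Unique Games Hardness}

A unique game with $N$ labels consists of finite sets $U,V$ and a probability distribution on triples $(a,v,\pi)$, where $a\in U$, $v\in V$ and $\pi$ is a permutation of $\{1,\ldots,N\}$. Its value is the largest probability that $\ell(a)=\pi(\ell(v))$, over all labelings $\ell$ of $U$ and $V$. The Unique Games Conjecture \cite{Khot} says that for each $\zeta>0$ there is an $N$ for which it is NP-hard to distinguish value at least $1-\zeta$ from value at most $\zeta$.

We follow the composition of \cite{KKMO}. One new difficulty is that $A_i$ might depend only on the vertex of the game. We rule this out by using a test whose dimension is much larger than $\abs{V}$.

\begin{definition}[\embolden{Test}]
A \textbf{test} of dimension $r$ consists of a finite set $\Omega$, a symmetric positive semidefinite Markov operator $T$ on $\Omega$, a $T$-invariant space $\mathcal V$ of real mean zero functions, and a map $u\colon\Omega\to S^{r-1}$ with $\E uu^T=I/r$. Its \textbf{completeness} is $\E\langle u(x),u(y)\rangle^2$, where $x$ is uniform and $y$ is one step of $T$ from $x$. For $F\colon\Omega^N\to\mathcal A_k$, denote $\Stab(F)\colonequals\E\tr(F\cdot T^{\otimes N}F)$.
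\end{definition}

\begin{lemma}[\embolden{Reduction}]\label{red}
Fix $4/5<\beta<1$ and $\delta,\tau,\zeta\in(0,1)$. Suppose we are given a unique game, and a test with rational $T$, completeness $c$ and dimension $r\geq\abs{V}/\delta$. In time polynomial in their sizes and in $\abs{\Omega}^N$, we can construct $d$ and $w$, of effective degree at least $n^\beta$, such that the following holds.
\begin{itemize}
\item If the game has value at least $1-\zeta$, then $2\,\QMC_d(w)-1\geq c-3\zeta$.
\item If the game has value at most $\zeta$, then
$$2\,\QMC_d(w)-1\leq\frac{5\zeta}{\tau^2}+\sup\Big\{\Stab(F)\colon\vnorm{\E F}\leq\delta,\ \max_t\mathrm{Inf}_t(F)\leq\tau\Big\}.$$
\end{itemize}
\end{lemma}
\begin{proof}
Let $\mathcal I\colonequals V\times\Omega^N$. Sample $a$, and then sample $(v,\pi)$ and $(v',\pi')$ independently given $a$. Let $x\in\Omega^N$ be uniform, and let $y$ be one step of $T^{\otimes N}$ from $x$. Let $\omega$ be the law of the pair $((v,x\circ\pi),(v',y\circ\pi'))$, where $(x\circ\pi)_t=x_{\pi(t)}$. Then $\omega$ is symmetric. Let $\Lambda$ be the supremum of $\sum_{i,j\in\mathcal I}\omega_{ij}\tr(A_iA_j)$ over all $k$ and all $A_i\in\mathcal A_k$ with $\vnorm{\sum_iA_i}\leq\abs{\mathcal I}/r$.

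Suppose a labeling $\ell$ has value at least $1-\zeta$. Put $A_{(v,x)}\colonequals u(x_{\ell(v)})u(x_{\ell(v)})^T$. These matrices sum to $(\abs{\mathcal I}/r)I$. With probability at least $1-2\zeta$, both sampled matrices are determined by coordinate $\ell(a)$. So $\Lambda\geq c-2\zeta$.

Suppose instead that the game has value at most $\zeta$, and let $(A_i)$ be admissible. Define
$$F_v(x)\colonequals A_{(v,x)},\qquad F_a(x)\colonequals\E[F_v(x\circ\pi)\,|\,a].$$
Each $F_v$ satisfies $\vnorm{\E F_v}\leq\abs{V}/r\leq\delta$, and hence so does each $F_a$. The objective equals $\E_a\Stab(F_a)$. Call $a$ influential if $\mathrm{Inf}_t(F_a)>\tau$ for some $t$, and label it by such a $t$. By convexity, $\E[\mathrm{Inf}_{\pi^{-1}(t)}(F_v)\,|\,a]>\tau$. So $\mathrm{Inf}_{\pi^{-1}(t)}(F_v)\geq\tau/2$ with conditional probability at least $\tau/2$. Each $F_v$ has at most $2/\tau$ coordinates with influence at least $\tau/2$. Label $v$ by one of them at random, if there are any. The expected value of this labeling is at least $\tau^2/4$ times the probability that $a$ is influential. That probability is therefore at most $4\zeta/\tau^2$. Since $\Stab(F_a)\leq1$, we see that $\Lambda$ is at most $4\zeta/\tau^2$ plus the supremum in the Lemma.

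It remains to increase the degree. Let $m\colonequals C_1r\abs{\mathcal I}^{\lceil1/(1-\beta)\rceil}$, where $C_1$ is a large integer depending on $\beta$ and $\zeta$. Note that $r\leq\abs{\Omega}$, since $\E uu^T$ has rank $r$. On the $n\colonequals m\abs{\mathcal I}$ sites $\mathcal I\times\{1,\ldots,m\}$, define
$$w_{(i,p),(j,q)}\colonequals\frac{\omega_{ij}1_{\{p\neq q\}}}{m(m-1)},\qquad d\colonequals\frac nr.$$
The effective degree is at least $m-1\geq n^\beta$. Copying a solution $m$ times shows that $\CP_d(w)\geq\Lambda$. Averaging a solution over the $m$ copies shows that $\CP_d(w)\leq\frac{m}{m-1}\Lambda$. So Theorem \ref{mean} gives $\abs{2\,\QMC_d(w)-1-\Lambda}\leq\zeta$ when $C_1$ is large.
\end{proof}

\begin{proof}[Proof of Theorem \ref{nphard}]
Let $\rho\colonequals\sqrt2-1$. Take $\Omega\colonequals\{1,\ldots,r\}$, and let $u(x)$ be the $x$th standard basis vector. Let $T$ keep $x$ with probability $\rho$ and resample it otherwise. Let $\mathcal V$ consist of all mean zero functions. The completeness is at least $\rho$. If $\vnorm{\E F}\leq\delta$, then expanding $F$ in a product eigenbasis gives
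$$\Stab(F)\leq\delta+\rho W(F)+\rho^2(1-W(F)).$$
Given a small $\epsilon>0$, let $\tau\colonequals\epsilon^4$ and $\zeta\colonequals\epsilon\tau^2$. Take $N$ from the Unique Games Conjecture, and let $\delta\colonequals\epsilon^2/N^4$ and $r\colonequals\lceil\abs{V}/\delta\rceil$. The reduction takes polynomial time. By Lemmas \ref{red} and \ref{level}(b), it is NP-hard to distinguish
$$2\,\QMC_d(w)\geq1+\rho-O(\epsilon)\qquad\mbox{from}\qquad2\,\QMC_d(w)\leq1+\frac{\rho+\rho^2}{2}+O(\epsilon).$$
The ratio of the second bound to the first is $\sqrt2-1/2+O(\epsilon)$.
\end{proof}

For the sharp constant we need a test to which Lemma \ref{level}(a) applies. The natural choice is the cube $\{-1,1\}^r$ with correlation $\sqrt\rho$, followed by a random global sign change. The sign change does not affect $\langle u(x),u(y)\rangle^2\approx\rho$, but it lowers the second eigenvalue from $\sqrt\rho$ to $\rho$. Since $r>\abs{V}$, this cube is too large. We replace it by the short code of \cite{BGHMRS}. The following Lemma is proven in Section \ref{app}.

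\begin{lemma}[\embolden{Short Code Test}]\label{code}
Let $\rho,\epsilon\in(0,1)$. There are constants $B,D$ such that, for each integer $h\geq D+2$, we can construct in time $2^{O(h^D)}$ a test of dimension $r=2^h$, with rational $T$, and with the following properties.
\begin{itemize}
\item[(a)] The completeness is at least $\rho-\epsilon$.
\item[(b)] $T$ has norm at most $\rho+\epsilon$ on mean zero functions.
\item[(c)] $T$ has norm at most $\epsilon$ on mean zero functions orthogonal to $\mathcal V$.
\item[(d)] $\E v^4\leq B(\E v^2)^2$ for all $v\in\mathcal V$.
\end{itemize}
\end{lemma}

\begin{proof}[Proof of Theorem \ref{main}(ii)]
Let $\rho\colonequals\sqrt2-1$, let $\epsilon>0$ be small, and take $B,D$ from Lemma \ref{code}. Choose $\delta,\tau\in(0,\epsilon)$ with $3\delta+B\tau\leq\epsilon^3$. Let $\zeta\colonequals\epsilon\tau^2$, and take $N$ from the Unique Games Conjecture. Given a game, use Lemma \ref{code} with the least $h\geq D+2$ such that $2^h\geq\abs{V}/\delta$. Since $N$ and $D$ are constants, the reduction of Lemma \ref{red} takes quasi-polynomial time.

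Let $F$ satisfy $\vnorm{\E F}\leq\delta$ and $\max_t\mathrm{Inf}_t(F)\leq\tau$. Expand $F$ in a product eigenbasis of $T^{\otimes N}$. The constant term contributes at most $\delta$ to $\Stab(F)$. The terms that involve one coordinate contribute at most $W(F)+\epsilon$, by Lemma \ref{code}(c). All other terms together contribute at most $(\rho+\epsilon)^2$, by Lemma \ref{code}(b). Lemma \ref{level}(a) says that $W(F)\leq\epsilon$. Thus $\Stab(F)\leq\rho^2+O(\epsilon)$.

By Lemma \ref{red}, the two cases of the game lead to
$$2\,\QMC_d(w)\geq1+\rho-O(\epsilon)\qquad\mbox{and}\qquad2\,\QMC_d(w)\leq1+\rho^2+O(\epsilon),$$
respectively. Since $\epsilon$ is arbitrary, \eqref{const} shows that a polynomial time approximation within any fixed factor greater than $2\sqrt2-2$ would solve an NP-hard problem in quasi-polynomial time.
\end{proof}

\section{Appendix: The Short Code}\label{app}

We use the following theorem on testing Reed--Muller codes, in the same way as \cite{BGHMRS}.

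\begin{theorem}[{\cite[Theorem 1]{BKSSZ}}]\label{RM}
There is an absolute constant $0<c_0<1$ with the following property. Let $1\leq e<h$, and let $f\colon\F_2^h\to\F_2$ differ from every polynomial of degree at most $e$ on at least a $\Delta$ fraction of points. Then the sum of $f$ over a uniformly random affine subspace of dimension $e+1$ is nonzero with probability at least $c_0\min(2^{e+1}\Delta,1)$.
\end{theorem}

\begin{proof}[Proof of Lemma \ref{code}]
Let $D$ be a large integer depending on $\rho$ and $\epsilon$. Let $p\colonequals2^{-D}$ and $t\colonequals\lceil\log(1/\rho)/(2p)\rceil$. Let $\Omega$ be the additive group of polynomial functions $\F_2^h\to\F_2$ of degree at most $D$, and define
$$u(x)\colonequals2^{-h/2}\big((-1)^{x(z)}\big)_{z\in\F_2^h}.$$
The dual code of $\Omega$ consists of the polynomials of degree at most $h-D-1$, and it has minimum distance $2^{D+1}$. So any $2^D$ values of a uniform $x\in\Omega$ are independent uniform bits. In particular $\E uu^T=I/r$.

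A lazy step does nothing with probability $1/2$. Otherwise it adds the indicator of a uniformly random affine subspace $A$ of codimension $D$; this indicator belongs to $\Omega$. Let $T$ take $t$ lazy steps and then add a uniformly random constant. Before the constant is added, $\E\langle u(x),u(y)\rangle=(1-p)^t$. So, by Jensen's inequality, the completeness is at least $(1-p)^{2t}$. This tends to $\rho$ as $D\to\infty$, which proves (a).

The characters of $\Omega$ are $\chi_J(x)\colonequals\prod_{z\in J}(-1)^{x(z)}$ for $J\subseteq\F_2^h$. For each character, choose a representative $J$ of the smallest size $k$, and call $k$ its degree. Let $q$ be the probability that $\abs{J\cap A}$ is odd. The eigenvalue of $T$ on $\chi_J$ is $0$ if $k$ is odd, and it is $(1-q)^t$ if $k$ is even. So $T$ is positive semidefinite. By minimality, $1_J$ has relative distance $k2^{-h}$ from the dual code. Theorem \ref{RM} with $e=h-D-1$ gives
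\begin{equation}\label{q1}
q\geq c_0\min(kp,1).
\end{equation}
A given point lies in $A$ with probability $p$, and two given points both lie in $A$ with probability at most $p^2$. Therefore
\begin{equation}\label{q2}
q\geq\P(\abs{J\cap A}=1)\geq kp(1-kp).
\end{equation}
Use \eqref{q2} when $2\leq k\leq2/c_0$, and use \eqref{q1} when $k>2/c_0$. For large $D$, we get $q\geq2p(1-2p/c_0)$ for all $k\geq2$. So every nontrivial character has eigenvalue at most $\exp(-2pt(1-2p/c_0))$. This tends to $\rho$ as $D\to\infty$, which proves (b).

Let $\mathcal V$ be the span of the characters of degree $1\leq k\leq2^{D-2}$. If $k>2^{D-2}$, then $q\geq c_0/4$ by \eqref{q1}, so the eigenvalue is at most $e^{-c_0t/4}$. This proves (c). Finally, each $v\in\mathcal V$ is a polynomial of degree at most $2^{D-2}$ in the signs $(-1)^{x(z)}$. Any $2^D$ of these signs are independent, so $v$ has the same second and fourth moments as it would for fully independent signs. The Bonami Lemma \cite[Section 9.1]{OD} then gives (d), with $B\colonequals9^{2^{D-2}}$.
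\end{proof}

\end{document}
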